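# The Price of Non-Monotonicity in Threshold Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In threshold estimation, an agent uses $T$ binary responses to find a stimulus at which an unknown continuous function $\Psi$ is close to a target $\mu_*$. The guarantee of Dichotomous Optimistic Search, like the sharp bounds for noisy binary search, assumes that $\Psi$ is monotone. We measure what this assumption is worth. Suppose that $\Psi(0)<\mu_*<\Psi(1)$, that $\Psi$ is $\alpha$-Hölder wherever it equals $\mu_*$, and that for every $w$ these points can be covered by $\lceil w^{-d}\rceil$ intervals of length $w$. For fixed parameters, $0<d\le1$ and $T\to\infty$, the minimax simple regret exceeds its monotone value by a factor between $1+c\sqrt{d/\log(e/d)}$ and $1+C\sqrt{d\log(e/d)}$. The upper bound uses knowledge of $\alpha$ and $d$. The lower bound also shows that, for coins of bias $\mu_*\pm\varepsilon$ with $\varepsilon$ small, a sign change in an unsorted row cannot be found at the rate of Shannon capacity.

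## 1. Introduction

A psychometric experiment presents stimuli to an observer and records which are detected. A stimulus of intensity $s$ is detected with unknown probability $\Psi(s)$. The experimenter wants an intensity that is detected with a prescribed probability $\mu_*$.

Audiffren (2021) treated this task as a bandit problem and proposed Dichotomous Optimistic Search (DOS). For monotone $\Psi$ that is $\alpha$-Hölder at the threshold, DOS has simple regret $O(\sqrt{(\log T)^2\log\log T/T})$. That work singles out monotonicity as the source of its advantage over black-box optimization.

Yet bisection needs only the intermediate value theorem. Without noise, a sign change among $n$ positions is found with $\lceil\log_2 n\rceil$ queries, whether or not the signs are sorted. With noise, sorted signs can be searched at the capacity of the response channel (Burnashev & Zigangirov, 1974; Gretta & Price, 2024). Unsorted signs offer more correct answers, so counting gives no reason for them to be harder.

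We show that they are harder, and by how much. In the monotone problem, the capacity bound corresponds to the regret
$$\phi_T=\sqrt{\frac{\mu_*(1-\mu_*)\log T}{\alpha T}}.$$
When $\Psi^{-1}(\mu_*)$ may have covering dimension $d\in(0,1]$, Theorem 1 places the minimax regret asymptotically between
$$\Big(1+c\sqrt{d/\log(e/d)}\Big)\phi_T\quad\text{and}\quad\Big(1+C\sqrt{d\log(e/d)}\Big)\phi_T .$$
Every positive dimension therefore has a cost, which is $d^{1/2+o(1)}$ as $d\to0$. Theorem 2 gives the corresponding separation for noisy binary search.

Section 4 presents the algorithm, the hard instances and the theorems. The longer proofs are in Appendix A.

## 2. The Threshold Estimation Problem

**Notation.** Fix $\mu_*\in(0,1)$ and $\nu,\alpha>0$, and put $\sigma^2=\mu_*(1-\mu_*)$. A *pull* of $s\in[0,1]$ returns an independent Bernoulli variable of mean $\Psi(s)$. After at most $T$ adaptive pulls, a possibly randomized agent returns $\hat s$ and incurs the simple regret $\mathcal R_T=|\Psi(\hat s)-\mu_*|$. We write $\Delta=\Psi-\mu_*$ and call the points of $\mathcal Z=\{\Delta=0\}$ *crossings*.

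Logarithms are natural. The positive constants $c,C$ depend only on $\mu_*$ and may change between occurrences. Indexed constants are fixed.

**Assumption 1 (Smoothness at the crossings).** $\Psi$ is continuous, $\Psi(0)<\mu_*<\Psi(1)$, and $|\Delta(s)|\le\nu|s-z|^\alpha$ for all $s\in[0,1]$ and $z\in\mathcal Z$.

With $\rho=2^{-\alpha}$, this is the smoothness assumption of DOS, imposed at each crossing.

**Assumption 2 (Crossing dimension $d$).** For every $w\in(0,1]$, the set $\mathcal Z$ is covered by at most $\lceil w^{-d}\rceil$ closed subintervals of $[0,1]$ of length $w$.

Let $\mathcal P_d$ be the class of functions satisfying both assumptions. For $d=0$ the crossing is unique, and for $d=1$ Assumption 2 is vacuous. Let $\underline\Gamma(d)$ and $\overline\Gamma(d)$ be the lower and upper limits, as $T\to\infty$, of
$$\phi_T^{-1}\inf_{\text{agents}}\ \sup_{\Psi\in\mathcal P_d}\mathbb E\,\mathcal R_T .$$

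**Relation with noisy binary search.** In the *sign change problem*, each of the coins $0,\dots,n$ has a sign $\pm1$ and the corresponding bias $\mu_*\pm\varepsilon$. Coin $0$ is negative and coin $n$ is positive. The task is to find two adjacent coins of different signs.

Let $\mathsf C_\varepsilon$ be the capacity, in nats, of the channel from a sign to a flip. It satisfies $\mathsf C_\varepsilon\sim\varepsilon^2/(2\sigma^2)$ as $\varepsilon\to0$. For sorted signs and fixed $\varepsilon<\min(\mu_*,1-\mu_*)/2$, any fixed error probability is attained with $(1+o(1))\log n/\mathsf C_\varepsilon$ flips as $n\to\infty$ (Gretta & Price, 2024, Theorem 1.1).

## 3. Related Works

**Threshold estimation and root finding.** Cheshire et al. (2020) determine minimax rates for thresholding bandits under shape constraints, including monotonicity. Frazier et al. (2019) and Yu et al. (2025) combine bisection with sequential tests to locate a unique root. These works do not address the leading constant when there are many roots.

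**Noisy binary search.** Querying the posterior median goes back to Horstein (1963) and Burnashev & Zigangirov (1974). Dereniowski et al. (2025) give refined bounds. Karp & Kleinberg (2007) treat arbitrary monotone biases.

The closest work is that of Gretta & Price (2024), who obtain the capacity constant in the monotone model. The monotone case of our Theorem 1 is essentially that result expressed as a regret, and serves only as a baseline. Gu & Xu (2023) prove a gap above the capacity bound for a different task, noisy sorting. We know of no earlier such gap for finding a sign change.

**Borrowed techniques.** Our algorithm uses Horstein's update and the backtracking of Feige et al. (1994). As in Gretta & Price (2024), it selects its answer among visited points. Backtracking relies only on the signs at the ends of an interval, so the order of the regret could be expected to survive without monotonicity. Our contribution concerns the constant.

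## 4. Contributions

### 4.1. Audited Bisection

Median updates are slowed down by points whose sign leads away from the crossing being approached. Our algorithm occasionally determines the sign of its current point and commits to a side that must contain a crossing. A misleading point does damage proportional to $|\Delta|$, so it must be audited at a rate proportional to $|\Delta|$.

Fix an accuracy $\varepsilon$ and an audit rate $r$, and set
$$\eta=\varepsilon/\sigma^2,\qquad b=\lceil1/\varepsilon\rceil,\qquad N=\lceil2\varepsilon^{-2}\log(1/r)\rceil,\qquad T'=\lfloor T/\log\log T\rfloor .$$

A *test* of $x$ pulls it $N$ times. It is positive if the empirical mean exceeds $\mu_*$, and negative otherwise.

A *probe* of $x$ runs a walk from $0$ with steps $Y-Y'$, where $Y$ is a pull of $x$ and $Y'$ is a simulated Bernoulli$(\mu_*)$ variable. The probe stops when the walk returns to $0$ after leaving it, or when it reaches $\pm b$. In the latter case it *escapes*.

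**Algorithm 1 (Audited Bisection).** Keep a stack of probability densities, each supported on an interval called its *bracket*. Start with the uniform density on $[0,1]$. Repeat the following *epoch*, halting as soon as $T-2T'$ pulls have been made.

1. Copy the top density to $\pi$, and let $[x_-,x_+]$ be its bracket.
2. *(Round.)* Let $x$ be the median of $\pi$. With probability $r\eta$, probe $x$, and go to step 3 if the probe escapes. In all other cases pull $x$ once, obtaining $Y$. Multiply $\pi$ by $1+\eta(Y-\mu_*)$ to the left of $x$ and by $1-\eta(Y-\mu_*)$ to its right. Repeat step 2.
3. Test $x_-$, $x_+$ and $x$. If $x_-\ne0$ tests positive, or $x_+\ne1$ tests negative, pop the stack. Otherwise push $\pi$ conditioned on the left of $x$ if $x$ tests positive, and on the right of $x$ if not.

Then draw $\lceil\sqrt{\log T}\rceil$ of these pulls independently and uniformly, and take their stimuli as candidates.

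For one more candidate, run plain bisection on $[0,1]$ to depth $\lceil\alpha^{-1}\log_2T\rceil$, sharing $T'$ pulls equally among the midpoints. Keep the midpoint whose empirical mean is closest to $\mu_*$.

Finally, share $T'$ pulls equally among the candidates, and return the one whose empirical mean is closest to $\mu_*$.

**Lemma 1.** *A probe of $x$ escapes with probability between $|\Delta(x)|$ and $|\Delta(x)|/\sigma^2+\varepsilon$. Its number of pulls has mean at most $b/\sigma^2$ and second moment at most $Cb^3$.*

**Proposition 1.** *There are constants $r_0,C_0$ with the following property. Let $d\in[0,1]$, $0<r\le r_0$ and $\gamma^2=1+C_0(r\log(1/r)+d/r)$. Then Algorithm 1 with $\varepsilon=\gamma\phi_T$ satisfies $\sup_{\mathcal P_d}\mathbb E\,\mathcal R_T\le(\gamma+o(1))\phi_T$ as $T\to\infty$.*

### 4.2. Hard Instances

The idea is to reverse the sign on a fraction $\theta$ of the stimuli, in thin pieces, at each of about $L$ scales around a threshold. Ignoring these pieces wastes about $\theta L$ nats. Finding one gives a new crossing, but wastes about $1/\theta$ nats. With $\theta\asymp L^{-1/2}$, both options lose about $\sqrt L$ nats, while the extra crossings save only $O(\log L)$. We now make this precise.

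**Queries and durations.** For small $\varepsilon$, put $\delta=1/\lfloor2(\sigma^2-\varepsilon)/\varepsilon^2\rfloor$, so that $\delta\sim\varepsilon^2/(2\sigma^2)$. For $u,v\in[-1,1]$, the Bernoulli laws of means $\mu_*+\varepsilon u$ and $\mu_*+\varepsilon v$ satisfy
$$\mathrm{kl}\le\delta(u-v)^2,\qquad\chi^2\le2\delta(u-v)^2.\tag{1}$$
The *duration* of a set of queries is $\delta$ times its cardinality.

In the next two lemmas, a hidden state $\omega$ is drawn from a finite prior, and a strategy makes a bounded number of queries. Query $t$ has a sign $\xi_t\in\{\pm1\}$ determined by the query and $\omega$. Its response $Y_t$ is Bernoulli$(\mu_*+\varepsilon\xi_t)$. The filtration $(\mathcal F_t)$ contains the responses and possibly side information, and $m_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]$.

**Lemma 2 (Localization takes time).** *Suppose there is no side information and the total duration $q$ is at most $A$, where $A\ge1$. Let $\mathcal T(\omega)$ be a set of queries that contains each fixed query with probability at most $\beta\le1/4$. Then the queries made in $\mathcal T(\omega)$ have expected duration at most $65Ae^{8A}\sqrt\beta\,\mathbb Eq$.*

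**Lemma 3 (Dwelling makes responses predictable).** *Let $S\in\{\pm1\}$ be a function of $\omega$, and let $\mathcal Q$ be a predictable set of steps of duration $q$. For small $\varepsilon$,*
$$\mathbb E\min(q,1)^3\le C\,\delta\,\mathbb E\sum_{t\in\mathcal Q}\Big(m_t^2+\mathbf 1\{\xi_t\ne S\}+\sqrt\delta\Big).$$

**One random pattern.** For a large integer $\ell$, let
$$K=\ell^{C_2},\qquad B=K^\ell,\qquad L=\log B,\qquad M=\ell K^2,\qquad\theta=c_0/\sqrt L .$$
The integer $C_2$ and the constant $c_0$ are chosen in the proof of Proposition 2.

Take coins $0,\dots,B$, with edge $x$ joining coins $x-1$ and $x$. For $0\le j\le\ell$, divide the edges into $K^j$ equal consecutive *cells* of level $j$. The cells form a $K$-ary tree. Draw signs as follows.

1. Choose an edge $Z$ uniformly. A *side cell* is a cell that does not contain $Z$ but whose parent does.
2. Partition the edges into *blocks*: the children of the side cells of level less than $\ell$, the side cells of level $\ell$, and $\{Z\}$.
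3. In each block, independently choose a uniform edge, called a *cut*. Removing the cuts splits the coins into *segments*. A segment is *inner* if it contains neither $0$ nor $B$.
4. Give the sign $-1$ to the coins left of $Z$ and $+1$ to the others. Then *reverse* the sign of each inner segment independently with probability $\theta$.

Every sign change is a cut, and there are at most $M$ cuts. By the symmetry of the tree, each fixed edge is a cut with probability at most $M/B$.

**The one-pattern game.** A query names an edge and flips one of its two coins. A strategy chooses queries from past responses, may quit at any time, and makes boundedly many queries. Each query is independently *marked* with probability $\delta/\zeta$, where $\zeta=L^{-6}$. The game stops, and is won, at the first marked query whose edge is a cut.

**Proposition 2.** *There are constants $c_1\in(0,1]$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $\varepsilon$ is small enough in terms of $\ell$ and $\mu_*$, then every strategy with winning probability $p$ has expected duration at least $\Lambda p$, where $\Lambda=L+c_1\sqrt L$.*

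The bound is linear in $p$, so it also controls an agent who tries many patterns and abandons most of them.

**Nested patterns.** Let $n=B^k$, and arrange the $n$ edges of a row of coins in a $B$-ary tree of intervals, called *nodes*. Attach an independent pattern to every internal node. Give the two end coins of the row the signs $-1$ and $+1$, and proceed downwards.

- If the ends of a node have the same sign, all its coins receive that sign.
- Otherwise the node is *active*. If it is internal, its $B+1$ equally spaced coins receive its pattern multiplied by the sign of its right end.

At most $M^j$ nodes of depth $j$ are active, and the active leaves are the sign changes.

**Proposition 3.** *After increasing $\ell_0$ if necessary, let $\ell$ and $\varepsilon$ be as in Proposition 2, and let $k\ge L^5$. If*
$$\delta T\le\Big(1+\frac{c_1}{2\sqrt L}\Big)\log n,$$
*then any algorithm making $T$ flips finds a sign change of the nested instance with probability at most $2/L$.*

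### 4.3. Regret Bounds

**Theorem 1 (Price of non-monotonicity).** *There are $c,C>0$, depending only on $\mu_*$, such that for all $\nu,\alpha>0$ and $d\in(0,1]$,*
$$1+c\sqrt{\frac d{\log(e/d)}}\ \le\ \underline\Gamma(d)\ \le\ \overline\Gamma(d)\ \le\ 1+C\sqrt{d\log(e/d)} .$$
*For $\mathcal P_0$, and for its subclass of non-decreasing functions, both limits equal $1$.*

*Proof.* **Upper bounds.** For $d>0$, use Proposition 1 with $r=r_0\sqrt{d/\log(e/d)}$. For $d=0$, let $r\to0$ after $T\to\infty$.

**Embedding coins.** Represent the edges of a row by consecutive intervals starting at $0$, of common length at least $2(\varepsilon/\nu)^{1/\alpha}$. On an edge with midpoint $z$, left sign $\xi$ and right sign $\xi'$, set
$$\Delta(s)=\varepsilon\,\frac{\xi+\xi'}2+\frac{\xi'-\xi}2\,\operatorname{sgn}(s-z)\min\{\varepsilon,\nu|s-z|^\alpha\}.$$
Set $\Delta=\varepsilon$ to the right of the row. Assumption 1 holds, and the crossings are the midpoints of the sign changes.

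A pull can be simulated by flipping one of the two coins of its edge, chosen with probabilities that do not depend on the instance. The regret equals $\varepsilon$ unless the output lies inside a sign change.

**Lower bound for $d>0$.** Take $\ell=\max(\ell_0,\lceil3/d\rceil)$. Then $M\le B^d$ and $L\le C\log(e/d)/d$. Let $\varepsilon=\gamma\phi_T$ with $\gamma^2<1+c_1/(2\sqrt L)$. Embed the nested instance in $[0,1/B]$, with $k$ as large as the edge length permits.

For $B^{-j-1}\le w\le B^{-j}$, the crossings are covered by at most $M^j\le w^{-d}$ intervals of length $w$. Hence $\Psi\in\mathcal P_d$. Moreover,
$$\log n\sim\frac{\log T}{2\alpha},\qquad\delta T\sim\gamma^2\,\frac{\log T}{2\alpha}.\tag{2}$$
Proposition 3 therefore applies for large $T$. For $\ell_0$ large, it gives
$$\underline\Gamma(d)\ge\Big(1-\frac2L\Big)\Big(1+\frac{c_1}{2\sqrt L}\Big)^{1/2}\ge1+\frac c{\sqrt L}.$$

**Monotone lower bound.** This is the usual strong converse. Take $\gamma<1$ and embed in $[0,1]$ the longest possible sorted row, with a uniformly placed sign change. Then (2) still holds.

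Compare the law of the responses with that of independent Bernoulli$(\mu_*)$ variables. By (1), the log-likelihood ratio is at most $\delta T$ plus a martingale of variance at most $C\delta T$. It exceeds $u=\delta T+(\log n)^{2/3}$ with probability $o(1)$. The success probability is thus at most $e^u/n+o(1)=o(1)$. ∎

**Theorem 2 (Capacity is not attainable).** *There are $c_*,\varepsilon_*>0$, depending only on $\mu_*$, such that the following holds for every $\varepsilon\in(0,\varepsilon_*)$ and all large $n$. Every algorithm for the sign change problem that makes at most $(1+c_*)\log n/\mathsf C_\varepsilon$ flips succeeds with probability at most $1/100$ on some instance.*

*Proof.* Fix $\ell\ge\ell_0$ with $L\ge200$, and let $c_*=c_1/(4\sqrt L)$. Use the nested instance with $k=\lfloor\log_Bn\rfloor$, padded on the right with positive coins. We have $\delta/\mathsf C_\varepsilon\to1$ as $\varepsilon\to0$, and $kL/\log n\to1$ as $n\to\infty$. Proposition 3 therefore applies. ∎

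## 5. Discussion

In the worst case, the bound of DOS can be improved by a factor of order $\sqrt{\log T\log\log T}$ and no more. The optimal constant remains attainable when monotonicity is replaced by uniqueness of the crossing. It is lost as soon as the crossings may have positive dimension.

These results are asymptotic. The constant in the lower bound is small and unoptimized, and the hard functions are not meant to model human observers. The two bounds on $\Gamma(d)-1$ differ by a factor of order $\log(e/d)$, and the exact constant at $d=1$ is not determined. Algorithm 1, unlike DOS, needs $\alpha$ and $d$. Theorem 2 is proved only for small $\varepsilon$.

## A. Technical Proofs

### Proof of Lemma 1

The walk moves up with probability $\Psi(x)(1-\mu_*)$ and down with probability $(1-\Psi(x))\mu_*$. These differ by $\Delta(x)$, and their sum lies in $[\sigma^2,1]$. The nonzero moves therefore have absolute bias $v\in[|\Delta(x)|,|\Delta(x)|/\sigma^2]$.

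Let $\varrho=(1-v)/(1+v)$, and treat $v\in\{0,1\}$ by continuity. By the gambler's ruin formula, the two barriers are reached with probabilities $v/(1-\varrho^b)$ and $v\varrho^b/(1-\varrho^b)$. Their sum is $v\coth(b\operatorname{artanh}v)\in[v,v+1/b]$. Their difference is $v$, so by Wald's identity the expected number of moves is $b$.

From any position, the expected number of remaining moves is at most $b^2$. The second moment of the number of pulls is thus at most $2(b^2/\sigma^2)(b/\sigma^2)$. ∎

### Proof of Proposition 1

Call $x$ *good* if $|\Delta(x)|\le\varepsilon$, and *bad* otherwise. We first show that, with probability $1-O(1/\log T)$, the epochs make at least $r^4T$ pulls at good points. All estimates are uniform over $\mathcal P_d$.

Put
$$\delta_0=\frac{\varepsilon^2}{2\sigma^2},\quad a=3N\delta_0,\quad\lambda=\frac r6,\quad\kappa=2\lambda+\frac{8ra}{\sigma^2},\quad\delta'=(1-\kappa)\delta_0 .$$
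Since $a\asymp\log(1/r)$, a small $r_0$ ensures that $a\ge1$, $\lambda a\le1$ and $\kappa\le Cr\log(1/r)\le1/2$. The number $m$ of epochs begun is at most $\bar m=\lceil T/(3N)\rceil+1$. For large $T$, $\bar m$ is of order $\log T$ and at most $2\delta_0T$.

**Step 1: probes and tests.** There are at most $T$ rounds. By Lemma 1, the probe pulls of a round have conditional mean at most $Cr$ and conditional second moment at most $C\varepsilon^{-2}$. By Hoeffding's inequality, a test of a bad point errs with probability at most $r^4$.

Chebyshev's inequality now gives two bounds, outside an event of probability $O(1/\log T)$. The probes use at most $CrT$ pulls, and at most $4r^4\bar m$ tests of bad points err.

**Step 2: supermartingales.** Let $w=(\varepsilon/\nu)^{1/\alpha}$. Cover $\mathcal Z$ by at most $\lceil w^{-d}\rceil$ intervals of length $w$, each meeting $\mathcal Z$. All their points are good.

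Fix one such interval $I$. An update at $x$ multiplies $\pi(I)$ by $Q=1+\eta u(Y-\mu_*)$ for a predictable $u\in[-1,1]$. If $x\notin I$, we take $u=1$ when $I$ is to the left of $x$, and $u=-1$ otherwise.

Fix also a set $\mathcal D\subseteq\{1,\dots,\bar m\}$ of at most $36r^4\bar m$ epochs. Assign a factor to each round as follows.

| Outcome of the round | Epoch outside $\mathcal D$ | Epoch in $\mathcal D$ |
|---|---|---|
| update at a bad point | $Q^{-\lambda}e^{\lambda\delta'}$ | $e^{\lambda\delta'}$ |
| update at a good point | $Q^{-\lambda}e^{-5\lambda\delta_0}$ | $1$ |
| escape at a bad point with $u\Delta(x)>0$ | $e^{\lambda a}$ | $1/2$ |
| any other escape | $1/2$ | $1/2$ |

We check that each factor has conditional mean at most $1$ for large $T$. Let $y=\eta|\Delta(x)|$. Since $\mathbb E(Y-\mu_*)^2\le\sigma^2+|\Delta(x)|$, Taylor's formula gives
$$\mathbb EQ^{-\lambda}\le1-\lambda\eta u\Delta(x)+\lambda(1+\lambda)\delta_0+o(\delta_0+y).$$
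At a good point $y\le2\delta_0$, so this is at most $e^{5\lambda\delta_0}$, as required.

At a bad point $\delta_0<y/2$. By Lemma 1, the probability $h$ that the round ends in an escape lies in $[ry,2ry/\sigma^2]$. If the epoch is outside $\mathcal D$ and $u\Delta(x)>0$, the mean of the factor minus $1$ is at most
$$-\lambda y+\lambda(2+\lambda-\kappa)\delta_0+2\lambda ah+o(y)\le-\lambda^2y/2+o(y).$$
In the remaining cases it is at most
$$\lambda y+3\lambda\delta_0-h/2+o(y)\le-\lambda y/2+o(y).$$

The product of the factors is therefore a nonnegative supermartingale. For small $r_0$ there are at most $e^{r^3\bar m}$ choices of $\mathcal D$. By the maximal inequality and a union bound, with probability at least $1-1/\log T$, all the products remain below
$$\lceil w^{-d}\rceil\,e^{r^3\bar m}\log T.\tag{3}$$

**Step 3: the final stack.** Suppose that the events of Steps 1 and 2 hold, but fewer than $r^4T$ pulls are good. Call a completed epoch *faulty* if it tests a good point or one of its tests errs. There are $f\le7r^4\bar m$ faulty epochs.

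Call a density *valid* if its bracket satisfies both of the following conditions:

- $x_-=0$ or $\Delta(x_-)<-\varepsilon$;
- $x_+=1$ or $\Delta(x_+)>\varepsilon$.

The initial density is valid and is never popped. A non-faulty epoch either pushes a valid density or pops an invalid one. Hence at most $f$ invalid densities are ever pushed, and there are at most $2f$ pops.

Consider the highest valid density of the final stack. Let $\mathcal D$ consist of all epochs except those that created it and the densities beneath it. This set contains at most $2f$ pops, $2f$ pushes that were later popped, $f$ pushes above that density, and one unfinished epoch. So $|\mathcal D|\le5f+1\le36r^4\bar m$.

By continuity, the bracket of that density contains a crossing in its interior. Each of its ends is $0$, $1$ or bad, so it contains a whole covering interval $I$. The conditionings leading to this density only increase the mass of $I$, which starts at $w$ and ends at most $1$. Thus $\prod Q\le1/w$, the product being over the updates of the epochs outside $\mathcal D$. Also, every non-faulty epoch outside $\mathcal D$ keeps the side containing $I$, so it receives the factor $e^{\lambda a}$.

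Let $N_{\rm bad}$ be the number of updates at bad points. The logarithm of the product for $(I,\mathcal D)$ is at least
$$\lambda\log w+\lambda\delta'N_{\rm bad}-5\lambda\delta_0r^4T+\lambda am-2(|\mathcal D|+f).$$
Counting pulls gives $N_{\rm bad}+3Nm\ge(1-Cr)T$. Comparing with (3) and dividing by $\lambda$, we obtain
$$\big(1-Cr\log(1/r)\big)\,\delta_0T\le\big(1+6d/r+o(1)\big)\log(1/w).$$
But $\delta_0T/\log(1/w)\to\gamma^2$. This is a contradiction for small $r_0$ and large $C_0$.

**Step 4: the output.** It follows that, with probability $1-O(1/\log T)$, one of the sampled candidates is good.

Let $\mathcal E$ be the largest estimation error in the plain bisection. The sub-Gaussian maximal inequality gives $\mathbb E\mathcal E=O(\phi_T\log\log T)$. Either some midpoint has $|\Delta|\le\mathcal E$, or all signs are correct and the last midpoint is within $T^{-1/\alpha}$ of a crossing. The extra candidate thus has regret at most $3\mathcal E+\nu/T$.

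This candidate is independent of the epochs, so the best candidate has expected regret at most $\varepsilon+o(\phi_T)$. The final selection adds at most twice its largest estimation error, whose mean is $O((\log T)^{1/4}\log\log T/\sqrt T)=o(\phi_T)$. ∎

### Proof of Lemma 2

Let $R_t=\mathbb P(\omega\mid\mathcal F_t)/\mathbb P(\omega)$, evaluated at the true state, and let $f(R)=R-2+1/R\ge0$. Given $\omega$ and $\mathcal F_{t-1}$, the ratio $R_t/R_{t-1}$ has mean at most $1+8\delta$ by (1), and its inverse has mean $1$. Since $R\le f(R)+2$,
$$\mathbb Ef(R_t)\le(1+8\delta)\,\mathbb Ef(R_{t-1})+16\delta\,\mathbb P(\text{query }t\text{ is made}).$$
Hence $\mathbb Ef(R_t)\le16e^{8A}\mathbb Eq$ for $t\le A/\delta$. As $f(R)\ge R/4$ for $R\ge2$,
$$\mathbb P(R_{t-1}>\beta^{-1/2})\le64e^{8A}\sqrt\beta\,\mathbb Eq .$$
Given $\mathcal F_{t-1}$, the probability that query $t$ lies in $\mathcal T(\omega)$ while $R_{t-1}\le\beta^{-1/2}$ is at most $\sqrt\beta$. It is zero if the query is not made. Multiply both bounds by $\delta$ and sum over $t\le A/\delta$. ∎

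### Proof of Lemma 3

Let $v_t=\mathbb E[S\mid\mathcal F_t]$, and let $2\varepsilon/\sigma^2\le h\le1/8$. Call step $t$ *balanced* if $|m_t|\le h$ and $\mathbb P(\xi_t\ne S\mid\mathcal F_{t-1})\le h$.

At a balanced step, $|v_{t-1}|\le3h$. The conditional covariance of $S$ and $Y_t$ lies between $\varepsilon(1-2h-3h^2)\ge\varepsilon/2$ and $\varepsilon$. Observing $Y_t$ changes the conditional mean of $S$ by
$$\frac{\operatorname{Cov}(S,Y_t)}{\operatorname{Var}Y_t}\,(Y_t-\mathbb EY_t),$$
where all moments are conditional on $\mathcal F_{t-1}$. This change has size at most $h$ and variance at least $\varepsilon^2$.

Let $\psi$ be the convex $C^1$ function that equals $v^2$ on $[-4h,4h]$ and is affine on either side. On $[-1,1]$ we have $0\le\psi\le8h$. The process $\psi(v_t)$ is a submartingale. Its drift at balanced steps is at least $\varepsilon^2\ge c\delta$, because side information can only increase it. So, conditionally on the past at any stopping time, the later balanced steps have expected duration at most $C'h$, for a constant $C'\ge1$.

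Put $u_0=\delta\lceil\delta^{-3/4}\rceil$, $u_i=2^iu_0$ and $P_i=\mathbb P(q\ge u_i)$. Let $w_i$ be the expectation of $\delta\sum(m_t^2+\mathbf 1\{\xi_t\ne S\})$, summed over the part of $\mathcal Q$ between durations $u_i$ and $u_{i+1}$.

For $u_i\le1$, take $h=u_i/(16C')$, which is admissible for small $\varepsilon$. Separating balanced and unbalanced steps gives $u_iP_{i+1}\le C'hP_i+w_i/h^2$. Therefore
$$u_{i+1}^3P_{i+1}\le\tfrac12u_i^3P_i+Cw_i .$$
Summing, and using $u_0P_0\le\mathbb Eq$, we get
$$\sum_{u_i\le1}u_i^3P_i\le2u_0^2\,\mathbb Eq+C\sum_iw_i .$$
Finally, $\mathbb E\min(q,1)^3\le u_0^2\,\mathbb Eq+8\sum_{u_i\le1}u_i^3P_i$ and $u_0^2\le4\sqrt\delta$. ∎

### Proof of Proposition 2

We need two martingale estimates.

**Lemma 4.** *Let a martingale $\mathcal M$ start at $0$ and move only on a bounded predictable set of steps of duration $q$, by at most $C'\sqrt\delta$ per step. Then, with constants depending only on $C'$:*

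*(a) $\mathbb E\max_t|\mathcal M_t|^6\le C\,\mathbb Eq^3$;*

*(b) $\mathbb P(q\ge A,\ |\mathcal M_\infty|\ge q/8)\le Ce^{-cA}\,\mathbb Eq$ for $A\ge1$.*

*Proof.* Part (a) follows from the inequality $\mathbb E\max_t|\mathcal M_t|^6\le C\,\mathbb E(\sum_t(\mathcal M_t-\mathcal M_{t-1})^2)^3$ (Burkholder, 1973).

For (b), let $\lambda=1/(8C'^2)$ and $\kappa=\lambda/16$, and let $q_t$ be the duration so far. By Hoeffding's lemma, $(\cosh(\lambda\mathcal M_t)-1)e^{-\kappa q_t}$ has drift at most $\kappa\delta$ at each step of the set. Its final mean is thus at most $\kappa\,\mathbb Eq$. On the event in (b), it is at least $\frac12(1-e^{-2\kappa})^2e^{\kappa A}$. ∎

**Setup.** Let $\bar q$ be the expected duration of the game. By linearity we may assume that the strategy is deterministic. We may also assume $\bar q\le2Lp$, since otherwise the claim holds.

Put $A=\lceil C_1\log\ell\rceil$ and $H=\lfloor L/40\rfloor$. We choose, in this order, $C_1$ large, $C_2$ large, $c_0$ small, $\ell$ large and $\varepsilon$ small. In particular $\ell\le L\le\ell^2$. Let $G$ consist of $Z$ and the cuts, and call the first $H/\delta$ queries the *opening*.

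For a segment $b$, let $q_b$ be the duration of the queries to its coins so far. Let $\lambda_b$ be the log-likelihood ratio of their responses, reversed against not reversed. The segment is *exposed* from the first time that $q_b\ge1$ or $|\lambda_b|\ge1$. Exposure is determined by $G$ and the responses.

At the durations $1,\dots,H$, while the game lasts, we check whether some reversed segment is exposed. The first positive check raises an *alarm* and ends the checks. The strategy does not use alarms.

Let $\mathcal F_t$ contain the responses, marks, win indicators and check results. A query is *counted* if it belongs to the opening and no alarm precedes it. This property is predictable.

Define
$$g_t=\mathbb E[\xi_t\mid G,\mathcal F_{t-1}],\qquad W=\delta\,\mathbb E\sum_tm_t^2,\qquad D=\delta\,\mathbb E\sum_t(1-g_t^2),$$
with sums over all queries of the game. Let $X$ be the expected number of segments exposed by counted queries. Let $p_a$ be the probability that one of these segments is reversed.

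**Step 1: information.** On a win, the posterior of $G$ is supported on an event of prior probability at most $M/B$. Hence the mutual information between $G$ and $\mathcal F_\infty$ is at least $p\log(B/M)\ge p(L-C\log L)$.

We bound the same information from above by the chain rule. By (1), the responses contribute at most
$$\delta\,\mathbb E\sum_t(g_t-m_t)^2=\bar q-D-W .$$
The marks contribute nothing.

The remaining observations are the checks and the win indicators at marked queries. In expectation there are at most $2\bar q/\zeta$ of these bits, and at most $p+p_a$ are positive. Their conditional entropies are bounded by their cross-entropies with a Bernoulli$(\zeta/L^2)$ variable. They therefore contribute at most $(p+p_a)\log(L^2/\zeta)+4\bar q/L^2$. Altogether,
$$\bar q\ge Lp+W+D-C(p+p_a)\log L.\tag{4}$$

**Step 2: lucky queries.** For query $t$, let $j_t$ be the least level at which the cell containing its edge has previously received duration less than $A$. Set $j_t=\ell+1$ if there is none. Call the query *lucky* if either of the following holds:

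- its edge is a cut;
- $j_t<\ell$ and the cell of level $j_t+1$ containing its edge also contains $Z$.

Let $U$ be the expected duration of the counted lucky queries. To bound it, run the strategy through the opening while ignoring wins and alarms. This run has no side information, and its expected duration is at most $\bar q+Hp\le3Lp$.

By Lemma 2, its expected duration on cuts is at most
$$65He^{8H}\sqrt{M/B}\cdot3Lp\le e^{-L/4}p .$$
In particular, the game is won during the opening with probability at most $e^{-L/4}p/\zeta\le p/4$.

A lucky query of the second kind is among the first $A/\delta$ queries in some cell $I\ni Z$, and lies in the child of $I$ containing $Z$. Fix $I$. The signs available to queries outside $I$ have the same joint law for every position of $Z$ in $I$. Conditionally on $Z\in I$ and on these signs, $Z$ is therefore uniform in $I$, and the outside responses can be simulated.

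Apply Lemma 2 with $\beta=1/K$ to the first $A/\delta$ queries in $I$, and sum over $I$. For $C_2$ large in terms of $C_1$, this gives
$$U\le e^{-L/4}p+65Ae^{8A}K^{-1/2}\cdot3\ell Lp\le p.\tag{5}$$

**Step 3: reversed and stale queries.** Given $G$ and the responses, the checks depend only on the reversals of exposed segments. An unexposed inner segment thus has posterior odds of reversal $\theta e^{\lambda_b}/(1-\theta)$. Hence
$$\theta/3\le\mathbb P(b\text{ is reversed}\mid G,\mathcal F_{t-1})\le3\theta.\tag{6}$$

Just after the response that exposes a segment, we have $|\lambda_b|\le2$, so its probability of reversal is at most $8\theta$. Once a reversed segment is exposed, counting stops within duration $1$. If $F$ is the expected duration of the counted queries to reversed segments, it follows that
$$p_a\le8\theta X,\qquad F\le3\theta\bar q+p_a.\tag{7}$$

Call a query *stale* if its edge lies in a side cell that has previously received duration at least $A$. Let $V$ be the expected duration of the counted stale queries.

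For a cell $I$, let $q_I$ be the duration of the counted queries in $I$, and let $\sum_I$ denote summation over them. Consider
$$\frac\delta\varepsilon\sum\nolimits_I(Y_t-\mu_*-\varepsilon m_t)\qquad\text{and}\qquad\frac\delta\varepsilon\sum\nolimits_I(Y_t-\mu_*-\varepsilon\xi_t).$$
The first is a martingale for $(\mathcal F_t)$. The second is a martingale once the hidden state is added to the filtration. By Lemma 4(b), both are at most $q_I/8$ in absolute value for every cell with $q_I\ge A$, outside an event of probability $Ce^{-cA}(\ell+1)\bar q$. This probability is at most $p/H$ for large $C_1$.

Outside that event, take a side cell with $q_I\ge A$, and let $F_I$ be the part of $q_I$ spent on reversed segments. All other counted queries in $I$ have the same sign. Using $|m_t|\le1/4+m_t^2$,
$$q_I-2F_I\le\Big|\delta\sum\nolimits_I\xi_t\Big|\le\frac{q_I}4+\delta\sum\nolimits_I|m_t|\le\frac{q_I}2+\delta\sum\nolimits_Im_t^2 .$$
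The side cells are disjoint and the counted duration is at most $H$. Therefore
$$V\le4F+2W+p.\tag{8}$$

**Step 4: few segments are exposed.** From now on, $q_b$ refers to counted queries. Given the hidden state, each query to $b$ changes $\lambda_b$ by at most $C\sqrt\delta$, with mean at most $4\delta$ in absolute value. Exposure thus requires that $q_b$ reach $1/8$, or that the martingale part of $\lambda_b$ reach $1/2$ in absolute value before then.

Apply Markov's inequality, and Lemma 4(a) to the first $1/\delta$ counted queries to $b$. This gives $X\le C\,\mathbb E\sum_b\min(q_b,1)^3$. Each segment is incident to at most two blocks, and each block to at most two segments. Hence
$$X\le C\,\mathbb E\sum_{J\text{ block}}\min(q_J,1)^3.\tag{9}$$

The blocks depend on $Z$, so we pass to predictable sets. For each cell $J$ of level $j$, let $\mathcal Q_J$ be the set of counted queries in $J$ with $j_t\in\{j-1,j-2\}$. Each query belongs to at most two of these sets.

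Consider a counted query that is neither lucky nor stale. Its edge is not a cut, so it lies in a side cell of some level $i<\ell$, and in a block $J$ of level $i+1$. Since it is not stale, $j_t\le i$. Since it is not lucky, $i\le j_t+1$. It therefore belongs to $\mathcal Q_J$.

For each cell $J$, let $S_J=1$ if $Z$ is to the left of $J$, and $S_J=-1$ otherwise. If $t\in\mathcal Q_J$ and $\xi_t\ne S_J$, then either the queried segment is reversed or $Z\in J$. In the latter case the query is lucky.

Apply Lemma 3 to every pair $(\mathcal Q_J,S_J)$, and use $\min(x+y,1)^3\le4\min(x,1)^3+4y$ in (9). We obtain
$$X\le C\big(W+F+U+V+\sqrt\delta\,\bar q\big).$$
By (5), (7) and (8), the right side is at most $C(W+\theta Lp+\theta X)$. For large $\ell$ the last term can be absorbed, so
$$X\le C(W+\theta Lp),\qquad p_a\le C\theta(W+\theta Lp),\tag{10}$$
where $C$ does not depend on $c_0$.

**Step 5: the loss.** We claim that
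$$W/2+D\ge\theta Lp/100.\tag{11}$$
This is clear if $W>\theta Lp$, so suppose otherwise. Then (7), (8) and (10) give $X,V\le C\theta Lp$. They also give $p_a\le Cc_0^2p\le p/4$ for small $c_0$.

By Step 2, with probability at least $p/2$ the whole opening is played and counted. Unexposed segments that are not inner receive duration at most $2$ in total. In each block, the queries that are neither lucky nor stale have duration at most $A$. So the counted queries to exposed segments have expected duration at most $2AX+U+V$.

The counted queries to unexposed inner segments therefore have expected duration at least
$$(H-2)p/2-2AX-U-V\ge Lp/100 ,$$
because $2AX+U+V\le Cp\sqrt L\log L$. For each such query, (6) gives $1-g_t^2\ge\theta$. This proves (11).

In all cases, (10) shows that the term $Cp_a\log L$ in (4) is at most $W/2+Cp\log L$ for large $\ell$. Combining (4) and (11),
$$\bar q\ge p\big(L+c_0\sqrt L/100-C\log L\big).$$
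The proposition follows with $c_1=c_0/200$. ∎

### Proof of Proposition 3

We may assume that the algorithm is deterministic. Associate each flip with an edge incident to its coin. After $T$ flips, let the algorithm query its output edge forever. Mark all queries independently with probability $\delta/\zeta$.

Let $\tau_0=0$. For $j\ge1$, let $\tau_j\le\infty$ be the index of the first marked query in an active node of depth $j$. Define
$$\Theta_j=\min\{\delta(\tau_{j+1}-\tau_j),L^2\},$$
with $\Theta_j=L^2$ if $\tau_{j+1}=\infty$. Let $\mathcal G_j$ be generated by the patterns of depth less than $j$, and by the responses and marks up to $\tau_j$. These form a filtration, and $\Theta_j$ is $\mathcal G_{j+1}$-measurable.

**The deeper patterns are almost fresh.** Given the patterns of depth less than $j$, the others affect only queries in active nodes of depth $j$. Up to $\tau_j$, those queries have expected duration at most $\zeta$. By (1), each carries information at most $\delta$.

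Let $\mathrm{tv}_j$ be the total variation distance between the prior of the patterns of depth at least $j$ and their posterior given $\mathcal G_j$. The chain rule and Pinsker's inequality give $\mathbb E\,\mathrm{tv}_j\le\sqrt\zeta=L^{-3}$.

**Cost of one depth.** Condition on $\mathcal G_j$ with $\tau_j<\infty$, and first suppose that the patterns of depth at least $j$ have their prior law. Let $\Theta'$ be the duration after $\tau_j$ until a marked query falls in a cut of some active node of depth $j$, capped at $L^2$. Let $p'$ be the probability that this happens within the cap.

Fix an active node $v$ of depth $j$, and condition on all other patterns. A coin in a child of $v$ has the sign of one of the two ends of that child. Deeper patterns determine which end, and if the two ends agree the choice is immaterial. Each query in $v$ is therefore a query to the pattern of $v$, up to a known global sign.

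Proposition 2 holds for either global sign, as one sees by complementing the responses and replacing $\mu_*$ with $1-\mu_*$. Its constants can be taken common to both cases. Queries outside $v$ can be simulated. We thus obtain a strategy for the one-pattern game, which quits when the cap is reached or another node wins.

Summing Proposition 2 over $v$ gives $\mathbb E\Theta'\ge\Lambda p'$. Also $\mathbb E\Theta'\ge L^2(1-p')$. Hence
$$\mathbb E\Theta'\ge\frac{\Lambda L^2}{\Lambda+L^2}\ge\Lambda-4 .$$
We have $\Theta_j\ge\Theta'$ unless query $\tau_j$ itself lies in such a cut, which has probability at most $M/B\le L^{-2}$. Returning from the prior to the posterior,
$$\mathbb E[\Theta_j\mid\mathcal G_j]\ge\Lambda-5-L^2\,\mathrm{tv}_j .$$
This also holds when $\tau_j=\infty$.

**Conclusion.** By Markov's inequality, $L^2\sum_{j<k}\mathrm{tv}_j\le k$ with probability at least $1-1/L$. Together with Azuma's inequality, this shows that
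$$\delta\tau_k\ge\sum_{j<k}\Theta_j\ge k(\Lambda-7)$$
outside an event of probability $1/L+e^{-k/(2L^4)}$.

If the output is a sign change, then $\delta\tau_k\le\delta T+1$, unless none of the next $1/\delta$ queries is marked. That exception has probability at most $e^{-1/\zeta}$. For large $\ell$, the hypothesis gives $\delta T+1<k(\Lambda-7)$. The success probability is therefore at most
$$1/L+e^{-k/(2L^4)}+e^{-L^6}\le2/L .\qquad∎$$
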